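\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,enumitem,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem*{theorem*}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}[definition]{Remark}

\newcommand{\bits}{\{0,1\}}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\MX}{\mathcal{X}}
\newcommand{\MP}{\mathcal{P}}
\newcommand{\ind}[1]{\mathbf{1}[#1]}
\newcommand{\multiset}[1]{\{\!\!\{#1\}\!\!\}}
\newcommand{\Rec}{\mathsf{Rec}}

\title{The exact exchange rate between edge and node\\ embeddings in Graph Neural Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Rohatgi et al.\ showed that, when memory is bounded, graph neural networks (GNNs) with edge embeddings can be shallower than GNNs with node embeddings by a factor linear in the number $n$ of vertices. They left open whether the gap can be super-polynomial. We show that it can be exponential, and we determine how much wider the node embeddings must be to prevent this. Fix a constant number of layers and a constant number $b$ of bits per edge. With $2b-1$ bits per node, depth $2^{\Omega(n)}$ can be necessary, even on a tree. With $2b+1$ bits per node, depth polynomial in the maximum degree suffices on every graph. If both architectures must be permutation equivariant and $b\gg\log n$, the critical ratio of widths changes from $2$ to $2L$, where $L$ is the number of possible edge features. With features of $O(\log n)$ bits, an equivariant edge model with two layers and $O(\log n)$ bits can force depth $n^{\Omega(n)}$ on every equivariant node model with up to $\frac18 n\log n$ bits. The lower bounds are unconditional and use randomly chosen tasks. The upper bounds use catalytic computation.
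\end{abstract}

\section{Introduction}

A designer of a graph neural network must decide where the hidden state will live. In the usual message-passing architecture, each vertex has an embedding, which is updated from the embeddings of the adjacent vertices $N(v)$. An alternative gives each edge an embedding, which is updated from those of the edges $M(e)$ that touch it:
\[
h_v^{(t+1)}=\mathrm{UPDATE}\bigl(h_u^{(t)}:u\in N(v)\bigr),
\qquad
h_e^{(t+1)}=\mathrm{UPDATE}\bigl(h_{e'}^{(t)}:e'\in M(e)\bigr).
\]
The second choice is more expensive. It is therefore natural to ask whether a node model that is somewhat wider and somewhat deeper can always replace it.

Rohatgi, Marwah, Lipton, Lu, Moitra and Risteski \cite{RMLLMR} made this question precise by treating an embedding as a processor with bounded memory, and a layer as a round of communication. They found tasks that an edge model solves with constant depth and memory, but for which a node model with depth $R$ and $B$ bits needs $RB=\Omega(\sqrt n)$ on a sparse graph, or $RB=\Omega(n)$ on the complete graph. A linear bound is the strongest possible for the product $RB$, since a node with $O(n)$ bits can store the states of all its edges.

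Embeddings are normally much smaller than $n$, and the product $RB$ does not tell us what happens in that regime. Depth might substitute for width at a polynomial price, or it might fail to substitute at any reasonable price. The possibility of a super-polynomial separation for constant node memory is raised in \cite[Appendix C]{RMLLMR} and left open.

We settle this question for constant-depth edge models. There is a critical ratio between node memory and edge memory, which we call the \emph{exchange rate}. Above it, polynomial depth always suffices. Below it, exponential depth can be necessary. We show that:
\begin{itemize}[leftmargin=*]
\item \emph{Under memory constraints}, the exchange rate is exactly $2$. We also compute it for each individual graph of large degree.
\item \emph{Under memory and symmetry constraints}, the exchange rate is exactly $2L$, where $L\geq2$ is the size of the alphabet of edge features. It thus grows exponentially with the bit length of a feature, and can be as large as $\Theta(n)$.
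\end{itemize}

\section{Overview of results}

Throughout, an edge protocol has $T$ rounds and $b$ bits of memory, and a node protocol has $R$ rounds and $B$ bits of memory. The models are those of \cite{RMLLMR}, recalled in Section~\ref{sec:setup}.

\subsection{A sharp threshold under memory constraints}

\begin{theorem*}[Informal]
Let $b\ge1$ be a constant.
\begin{itemize}[leftmargin=*,itemsep=0pt]
\item Some three-round edge protocol with $b$ bits solves a task for which every node protocol with at most $2b-1$ bits needs $2^{\Omega(n)}$ rounds. The graph can be a clique or a tree.
\item On every graph of maximum degree $\Delta$, every $T$-round edge protocol with $b$ bits can be simulated by a node protocol with $2b+1$ bits in $\Delta^{O(T)}$ rounds.
\end{itemize}
\end{theorem*}

The formal statement is Theorem~\ref{thm:main}. It also gives a subexponential simulation at $B=2b$, so exponential separations exist precisely when $B<2b$.

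The simulation in \cite[Proposition 3]{RMLLMR} uses $O(\Delta b)$ bits per node. Ours uses a number of bits that depends on neither $\Delta$ nor $T$. On a clique it has $O(n)$ bits in total, and it reproduces a computation that rewrites $\Theta(n^2)$ bits in every layer. It does so by recomputing edge states in memory that is already in use, and then restoring that memory.

\paragraph{The role of the topology.}
Let $\Lambda$ be the size of the largest edge neighborhood, so that $\Delta\le\Lambda<2\Delta$. Theorem~\ref{thm:every} shows that the exchange rate of a connected graph with $\Delta\gg\log n$ is $\Lambda/\Delta$. If moreover $b\Lambda\le Bn$, the worst-case node depth is
\[
2^{\max\{0,\;b\Lambda-B\Delta\}\,\pm\, o(\Delta)}.
\]
In a graph with a single hub, such as the one used for MAP inference in \cite{RMLLMR}, one extra bit per node limits the advantage of edge embeddings to a polynomial. A rate bounded away from $1$ requires two \emph{adjacent} hubs.

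\subsection{The effect of symmetry}

GNNs in practice apply one permutation-invariant rule at all nodes or edges. This constraint creates no separation by itself \cite[Theorem 7]{RMLLMR}. By the result above, a memory constraint by itself creates only a polynomial separation once $B\geq 3b$. The two constraints together behave very differently.

\begin{theorem*}[Informal]
There is a task on the complete graph, with edge features of $O(\log n)$ bits, such that:
\begin{itemize}[leftmargin=*,itemsep=0pt]
\item A symmetric edge protocol solves it with two rounds and $O(\log n)$ bits.
\item Every symmetric node protocol with at most $\frac18n\log n$ bits needs $n^{\Omega(n)}$ rounds.
\end{itemize}
\end{theorem*}

To avoid exponential depth, a node must therefore have about as much memory as all of its edges together. The formal statement is Theorem~\ref{thm:clique}. The parameter responsible for this effect is the number of edge features, and Theorem~\ref{thm:rate} determines the dependence on it.

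\begin{theorem*}[Informal]
Fix an alphabet of $L\ge2$ edge features and $\varepsilon>0$. Consider symmetric protocols, with $T$ constant and $b$ a sufficiently large multiple of $\log n$.
\begin{itemize}[leftmargin=*,itemsep=0pt]
\item With $B\le2(1-\varepsilon)Lb$, a node protocol may need $2^{\Omega(n/\log^2n)}$ rounds.
\item With $B\ge2(1+\varepsilon)Lb$, polynomially many rounds suffice on every graph.
\end{itemize}
\end{theorem*}

\paragraph{Scope.}
These results concern representational power. As in \cite{RMLLMR}, update rules may be arbitrary functions. Unlike the tasks in that paper, our hard tasks are not explicit: one layer of the edge protocol is a random table. Remark~\ref{rem:explicit} shows that an explicit version of Theorem~\ref{thm:main} would prove a super-polynomial formula lower bound.

\section{Related Works}

\paragraph{Edge embeddings:}
The closest work is \cite{RMLLMR}, whose linear separation is, to our knowledge, the largest one published for these models. Barcel\'o et al.\ \cite{BJKLNR} study an edge architecture that also passes messages around triangles. They measure its power by which graphs it distinguishes, in the tradition of \cite{XHLJ,Morris}. The tasks studied here can all be solved by node models, and the question is one of cost.

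\paragraph{Depth, width and distributed computation:}
Loukas \cite{Loukas} derives depth--width tradeoffs for GNNs from communication lower bounds, and Ben Basat et al.\ \cite{BenBasat} study the CONGEST model with bounded memory. An argument that counts the bits crossing a cut stops working once there has been time to send the whole input across it, so it cannot give super-polynomial bounds. Aamand et al.\ \cite{Aamand} simulate color refinement with messages of logarithmic length. Our symmetric simulation starts with a slower, deterministic version of this step.

\paragraph{Counting and space-bounded communication:}
Our lower bounds use Shannon's counting method \cite{Shannon}, which has been applied to the congested clique in \cite{DKO,KS}. We combine it with the classical fact that anonymous processors cannot break symmetry \cite{Angluin}. In Theorem~\ref{thm:clique}, this reduces a node protocol to a two-party protocol with bounded space, of the kind studied in \cite{Brody,AP}.

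\paragraph{Catalytic computation:}
Computing in occupied registers goes back to Barrington \cite{Barrington} and Ben-Or and Cleve \cite{BC}, and was developed into a theory by Buhrman et al.\ \cite{BCKLS}. The algebraic identity in Lemma~\ref{lem:program} is the one behind the tree evaluation algorithm of Cook and Mertz \cite{CM}. Its interpretation as interpolation, and the packing of several bits into a field element, appear in Goldreich's notes \cite{Goldreich}. See \cite{Williams,HPR} for later developments. We need a version that loses no constant factor in space, and we need to run it on a network, possibly an anonymous one.

\section{Setup}\label{sec:setup}

\paragraph{Notation.}
Let $G=(V,E)$ have $n\geq2$ vertices. Following \cite{RMLLMR}, every vertex has a loop. We write $N(v)$ for the vertices adjacent to $v$, including $v$, and $M(v)$ for the edges containing $v$. For $e=\{u,v\}$, let $M(e)=M(u)\cup M(v)$. Put
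\[
\Delta=\max_v|N(v)|=\max_v|M(v)|,\qquad \Lambda=\max_e|M(e)|.
\]
An input is a map $I:E\to\Phi$ for a finite alphabet $\Phi$, and a task is a function $g:\Phi^E\to\bits^V$. Logarithms are binary, and $x_+=\max\{x,0\}$.

\paragraph{Local memory-constrained computation.}
In both models all states are initially zero and are updated synchronously. The update rule may depend on the round and on the processor.

\begin{definition}[Node protocol]
Each vertex $v$ has a state $c(v)\in\bits^B$. In each of $R$ rounds, it is replaced by a function of $(c(u))_{u\in N(v)}$ and $(I(e))_{e\in M(v)}$. The output at $v$ is the first bit of its final state.
\end{definition}

\begin{definition}[Edge protocol]
Each edge $e$ has a state $c(e)\in\bits^b$. In each of $T$ rounds, it is replaced by a function of $(c(e'))_{e'\in M(e)}$ and $I(e)$. The output at $v$ is a Boolean function of the final states on $M(v)$.
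\end{definition}

A node protocol \emph{simulates} an edge protocol if they have the same outputs on every input.

\paragraph{Symmetry-constrained protocols.}
We write $\multiset{\cdot}$ for a multiset.

\begin{definition}[Symmetric protocols]
A node protocol is \emph{symmetric} if, in each round, all vertices $v$ apply the same function to
\[
\bigl(c(v),\ \multiset{(c(u),I(\{u,v\})):u\in N(v)}\bigr).
\]
For an edge protocol, let $Q(v)=\multiset{c(e):e\in M(v)}$. The protocol is \emph{symmetric} if, in each round, all edges $e=\{u,v\}$ apply the same function to $\bigl(I(e),c(e),\multiset{Q(u),Q(v)}\bigr)$, and all vertices $v$ obtain their output by applying the same function to the final $Q(v)$.
\end{definition}

\begin{definition}[Equitable partition]
Given an input $I$ and a partition $\MP$ of $V$, the \emph{profile} of $v$ is the array
\[
a(v,C,\phi)=\bigl|\{u\in N(v)\cap C: I(\{u,v\})=\phi\}\bigr|\qquad(C\in\MP,\ \phi\in\Phi).
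\]
The partition is \emph{equitable} for $I$ if vertices in the same class have the same profile.
\end{definition}

\section{Exponential depth separation under memory constraints}\label{sec:lower}

\begin{theorem}[Main, threshold between node and edge protocols]\label{thm:main}
Fix $b\ge1$ and an alphabet $\Phi$ with $|\Phi|\ge2$. Hidden constants depend only on $b$ and $|\Phi|$.
\begin{enumerate}[leftmargin=*]
\item For all large $n$, there is a task on $K_n$ that is computed by an edge protocol with three rounds and $b$ bits, and for which every node protocol with $B\le2b-1$ bits needs $2^{\Omega(n)}$ rounds. The same holds on an infinite family of trees.
\item On every graph, every edge protocol with $T$ rounds and $b$ bits is simulated by a node protocol with $2b$ bits and $2^{O(T\sqrt{\Delta\log(2\Delta)})}$ rounds.
\item It is also simulated by a node protocol with $2b+1$ bits and $(2\Delta)^{O(T)}$ rounds.
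\end{enumerate}
\end{theorem}

We prove Part 1 here and Parts 2 and 3 in Section~\ref{sec:upper}. An edge between two hubs can apply a function to about $2b\Delta$ bits at once, while a node sees only $B\Delta$ bits of state at once. We arrange the input so that no node sees much of it directly. The node protocol must then assemble a function with many arguments out of functions with fewer arguments.

\paragraph{Lower bound for node protocols:}
The next lemma gives all of our lower bounds. We state it for equitable partitions so that it also applies in Section~\ref{sec:sym}.

\begin{lemma}\label{lem:count}
Let $(I_x)_{x\in\MX}$ be a finite family of inputs, and let $v_0\in V$. Let $\MP$ be a partition of $V$ into $p$ classes that is equitable for every $I_x$. Suppose that every $N(v)$ meets at most $D$ classes, and that the profile of each class takes at most $\kappa$ values as $x$ varies.

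Then there is a function $F:\MX\to\bits$ with the following property. Every symmetric node protocol whose output at $v_0$ on $I_x$ equals $F(x)$ for at least two thirds of all $x$ satisfies
\begin{equation}\label{eq:count}
R>\frac{|\MX|}{26\,p\,\kappa\,B\,2^{BD}}.
\end{equation}
If $\MP$ is the partition into singletons, this holds for all node protocols, symmetric or not.
\end{lemma}

\begin{proof}
Consider a symmetric protocol on an input $I_x$. By induction on the round, all vertices of a class have the same state. The next state of a class is determined by its profile and the states of the at most $D$ classes adjacent to it, which include the class itself. For singletons, the profile lists the incident inputs, so the same description applies to every protocol. The behavior of the protocol on the family is therefore specified by $Rp$ tables, each with at most $\kappa2^{BD}$ entries of $B$ bits.

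Let $y=|\MX|/26$, and let $R_B$ be the integer part of the right side of \eqref{eq:count}. A protocol violating \eqref{eq:count} can be padded with idle rounds until it has exactly $R_B$ rounds. For each $B$, such protocols thus realize at most $2^y$ functions $\MX\to\bits$ at $v_0$. Since $R_B\ge1$ implies $B\le y$, at most $y$ values of $B$ occur.

Choose $F$ uniformly at random. By Hoeffding's inequality, it agrees with a fixed function on two thirds of $\MX$ with probability at most $e^{-|\MX|/18}\le2^{-2y}$. By the union bound, $F$ fails to have the stated property with probability at most $y2^{-y}<1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}, Part 1]
Call two of the input symbols $0$ and $1$. Let $n>4b+2$, and name the vertices of $K_n$ as $u$, $v$ and the elements of $\ZZ_{n-2}$. The $2b(n-2)$ edges $\{w,w+j\}$, with $w\in\ZZ_{n-2}$ and $1\le j\le2b$, are distinct. For $x\in\MX=\bits^{2b(n-2)}$, let $I_x$ write $x$ on these edges and $0$ on all others.

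For every $F:\MX\to\bits$, the following edge protocol outputs $F(x)$ at $u$. In round 1, each edge stores its input bit. In round 2, the edge $\{u,w\}$ copies the bits of $\{w,w+j\}$ for $1\le j\le b$, and $\{v,w\}$ copies those for $b<j\le2b$. In round 3, the edge $\{u,v\}$ sees all of $x$ and stores $F(x)$, which $u$ then outputs. Here and below, unspecified states and outputs are zero, and the task is the function that the resulting protocol computes.

Apply Lemma~\ref{lem:count} to the singleton partition, with $p=D=n$ and $\kappa=2^{4b}$. It gives an $F$ for which
\[
R>\frac{2^{(2b-B)n-8b}}{26nB}.
\]
This is $2^{\Omega(n)}$ when $B\le2b-1$.

For trees, take adjacent vertices $u,v$ with $d\ge b$ children each, and attach $b$ leaves to every child. Then $n=2+2d(b+1)$. Write $x\in\bits^{2bd}$ on the edges joining the leaves to their parents, and $0$ elsewhere. In round 2, the edge from a child to its parent copies the $b$ bits below it. In round 3, the edge $\{u,v\}$ evaluates $F$. Now $D=d+2$ and $\kappa=2^b$, so $B\le2b-1$ gives $R>2^{d-5b}/(26nB)=2^{\Omega(n)}$.
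\end{proof}

\begin{remark}
The lower bounds apply to node protocols that predict a single output bit with accuracy $2/3$ on a random $I_x$. By averaging, they also apply to protocols with shared randomness and error at most $1/3$.
\end{remark}

\section{Twice the memory suffices on every graph}\label{sec:upper}

Parts 2 and 3 of Theorem~\ref{thm:main} follow from the next result. For Part 3, take $\varepsilon=1/(2b)$.

\begin{theorem}\label{thm:sim}
Let $P$ be an edge protocol with $T$ rounds and $b$ bits on any graph. Hidden constants are absolute.
\begin{enumerate}[leftmargin=*]
\item If $0<\varepsilon\le1$ and $B\ge2(1+\varepsilon)b$, then a node protocol with $B$ bits simulates $P$ in $(2b\Delta|\Phi|)^{O(T/\varepsilon)}$ rounds.
\item A node protocol with $2b$ bits simulates $P$ in $|\Phi|^{O(T)}\,2^{O(T\sqrt{b\Delta\log(2b\Delta)})}$ rounds.
\end{enumerate}
\end{theorem}

To evaluate the update of an edge, we would like to write its arguments in the neighborhood of its higher-degree endpoint. This takes up to $2b$ bits per vertex. The arguments must themselves be computed recursively, and giving each level of the recursion its own space would cost $\Theta(Tb)$ bits. We make all levels share the same space.

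\paragraph{Computing in occupied memory:}
We first describe the computation without reference to a graph.

\begin{definition}[Clean program]
A \emph{program on $S$ bits} with variables $x_1,\dots,x_k$ is a sequence of instructions acting on $z\in\bits^S$. There are two kinds:
\begin{itemize}[leftmargin=*,itemsep=0pt]
\item a \emph{call} $z_j\gets z_j\oplus x_i$;
\item an \emph{internal instruction} $z_j\gets z_j\oplus\psi(z)$, where $\psi$ is any Boolean function not depending on $z_j$.
\end{itemize}
The program \emph{cleanly computes} $f$ if, for every $x$ and every initial $z$, its net effect is to add $f(x)$ modulo $2$ to a designated \emph{target} bit and to leave the other bits unchanged. Its length is its number of instructions.
\end{definition}

By renaming the bits, we may choose the target freely. Clean programs on the same $S$ bits can be combined in three ways.
\begin{itemize}[leftmargin=*]
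\item \emph{Sum.} Concatenating programs for $f$ and $f'$ gives a program for $f\oplus f'$.
\item \emph{Substitution.} If $x_i$ is a function of other variables, a call $z_j\gets z_j\oplus x_i$ can be replaced by a clean program for that function with target $z_j$.
\item \emph{Product} (cf.\ \cite{BC}). Let $S\ge3$. Let $U$ compute $f$ with target $z_2$, let $U'$ compute $f'$ with target $z_3$, and let $A$ be $z_1\gets z_1\oplus z_2z_3$. The sequence $A,U,A,U',A,U,A,U'$ restores $z_2$ and $z_3$, and adds
\[
z_2z_3\oplus(z_2\oplus f)z_3\oplus(z_2\oplus f)(z_3\oplus f')\oplus z_2(z_3\oplus f')=ff'
\]
to $z_1$. Its length is $2|U|+2|U'|+4$.
\end{itemize}

\begin{lemma}\label{lem:program}
Let $k\ge1$, $S\ge3$ and $0<\varepsilon\le1$. Every $f:\bits^k\to\bits$ is cleanly computed by a program on $S$ bits of length
\[
2^{O\left(((1+\varepsilon)k-S)_+\;+\;\varepsilon^{-1}\log(2k)\right)}.
\]
\end{lemma}

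\begin{proof}
Put $\ell=\lceil\log(k+1)\rceil$, $h=\lceil\ell/\varepsilon\rceil$ and $w=h+\ell$, so that $w=O(\varepsilon^{-1}\log(2k))$.

\emph{Step 1: every function $f'$ of $k'$ variables, where $1\le k'\le k$, has a clean program of length $2^{O(w)}$ on at most $(1+\varepsilon)k'+w+1$ bits.}
Let $\FF$ be the field with $q=2^w$ elements, identified with $\bits^w$ through a basis over $\FF_2$. Let $H\subseteq\FF$ be the span of the first $h$ basis vectors, and let $r=\lceil k'/h\rceil$. Padding $x$ with zeros and cutting it into blocks of $h$ bits defines an injective $\FF_2$-linear map $x\mapsto\hat x\in H^r$.

By interpolation on $H^r$, there is a polynomial $p$ over $\FF$, of degree less than $2^h$ in each of its $r$ variables, such that $p(\hat x)=f'(x)$ for all $x$. Since $q\ge(r+1)2^h$, its total degree is at most $r(2^h-1)<q-1$. The sum $\sum_{\lambda\ne0}\lambda^j$ over $\FF$ equals $1$ for $j=0$ and vanishes for $0<j<q-1$. Expanding in powers of $\lambda$ therefore gives
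\begin{equation}\label{eq:cm}
\sum_{\lambda\in\FF\setminus\{0\}}p(\lambda y+\hat x)=p(\hat x)=f'(x)\qquad\text{for every }y\in\FF^r.
\end{equation}

Fix an $\FF_2$-linear map $\pi:\FF\to\FF_2$ with $\pi(1)=1$. The program uses a target bit $z_1$ and $rw$ further bits, viewed as $y\in\FF^r$. For each $\lambda\ne0$ it performs
\[
y\gets y+\lambda^{-1}\hat x;\qquad z_1\gets z_1\oplus\pi(p(\lambda y));\qquad y\gets y+\lambda^{-1}\hat x.
\]
By linearity, the first and third operations each consist of at most $k'w$ calls. They cancel because the characteristic is $2$. By \eqref{eq:cm}, the total added to $z_1$ is $f'(x)$. The length is at most $q(2kw+1)=2^{O(w)}$. The number of bits is
\[
1+rw\le1+(k'/h+1)(h+\ell)\le(1+\varepsilon)k'+w+1.
\]

\emph{Step 2: enumerate the variables that do not fit.}
Let $s=\min\{k,\ \lceil((1+\varepsilon)k-S)_+\rceil+w+1\}$, and write
\[
f(x)=\bigoplus_{\alpha\in\bits^s}f(\alpha,x_{s+1},\dots,x_k)\prod_{i\le s}\ind{x_i=\alpha_i}.
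\]
If $s<k$, then $(1+\varepsilon)(k-s)+w+1\le S$, so Step 1 gives a program on $S$ bits for each $f(\alpha,\cdot)$. If $s=k$, this function is constant and needs one instruction. Each indicator needs at most two instructions. Applying the product rule $s$ times and then summing over $\alpha$ gives length $2^{O(s+w)}$.
\end{proof}

\paragraph{Running the programs on the graph:}
It remains to place the bits of each program where a single vertex can see them.

\begin{proof}[Proof of Theorem~\ref{thm:sim}]
An isolated vertex can compute its output in one round, so assume there are none. The \emph{memory} consists of the $nB$ bits of the node states. For a Boolean function $\gamma$ of the input, a \emph{toggle} for $\gamma$ at a memory bit $\beta$ is a sequence of rounds with the following effect: from any initial memory contents, it adds $\gamma(I)$ to $\beta$ and restores every other bit.

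Two bits at the same vertex or at adjacent vertices can be swapped in one round. A toggle at $\beta$ can hence be redirected to a bit $\beta'$ at distance $d$, using at most $2d+2$ extra rounds. We move the contents of $\beta'$ to $\beta$ by swaps along a path, run the toggle, and undo the swaps.

\emph{Toggles for edge states.}
For each edge $e$, choose an endpoint $h(e)$ maximizing $|N(h(e))|$, and call it the \emph{host} of $e$. By induction on $t$, we construct a toggle at a bit of $h(e)$ for each bit of the state of $e$ after round $t$. For $t=0$ the toggle is empty. For $t\ge1$, the desired bit has the form
\begin{equation}\label{eq:gate}
\bigoplus_{\phi\in\Phi}\ind{I(e)=\phi}\,f_\phi(x),
\end{equation}
where $x$ lists the $k=b|M(e)|\le2b|N(h(e))|$ bits of the previous states on $M(e)$.

Let $S=B|N(h(e))|\ge3$. In Part 1 we have $S\ge(1+\varepsilon)k$. In Part 2 we have $S\ge k$, and we use $\varepsilon=\sqrt{\log(2k)/k}\le1$. Lemma~\ref{lem:program} and the sum and product rules give a clean program for \eqref{eq:gate} on $S$ bits, whose variables are $x$ and the indicators. Its length is at most $W$, where
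\[
W=|\Phi|\,(2b\Delta)^{O(1/\varepsilon)}\ \text{ in Part 1},\qquad
W=|\Phi|\,2^{O(\sqrt{b\Delta\log(2b\Delta)})}\ \text{ in Part 2}.
\]

Identify the $S$ bits with the memory of $N(h(e))$, placing the target at $h(e)$. The instructions are executed as follows.
\begin{itemize}[leftmargin=*,itemsep=0pt]
\item For an internal instruction, swap the bit to be changed into the host if necessary. The host sees all $S$ bits and performs the instruction. Then undo the swap.
\item For a call to $\ind{I(e)=\phi}$, the host sees $I(e)$, so it has a one-round toggle. Redirect this toggle to the required bit.
\item For a call to a bit of the previous state of $e'\in M(e)$, redirect its toggle from $h(e')$ to the required bit. Use a path of length at most three along $e'$, $e$ and an edge at $h(e)$. If $t=1$, skip the call.
\end{itemize}
Every instruction is implemented exactly, whatever the memory contains, so the result is a toggle. If $\tau_t$ is the largest length of a toggle for round $t$, then $\tau_t\le W(\tau_{t-1}+O(1))$.

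\emph{Outputs.}
The output of $P$ at $v$ is a function of $b|M(v)|$ final state bits. The same construction, with host $v$, gives a toggle for it at the first bit of $v$, of length $(2W)^{O(T)}$. Starting from zero memory and running these toggles one after another leaves the correct output at every vertex. Earlier outputs are preserved because toggles restore the memory they use.

Finally, we remove the dependence on $n$. In the toggle for $v$, the edges used for round $T-j$ have both endpoints within distance $j+1$ of $v$. Hence this toggle reads and writes only within distance $T+1$ of $v$. Toggles for vertices at distance greater than $2T+2$ can therefore run simultaneously. A ball of radius $2T+2$ has at most $\Delta^{2T+2}$ vertices, so greedy coloring divides $V$ into at most that many batches. The total number of rounds is $\Delta^{2T+2}(2W)^{O(T)}$, which proves both parts.
\end{proof}

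The factor $2$ is the worst case over all graphs. The same two lemmas determine the threshold, and often the exponent, for each graph separately. The proof is in Appendix~\ref{app:every}.

\begin{theorem}[The exchange rate of a graph]\label{thm:every}
Fix $b,B\ge1$, $T\ge4$ and $\Phi$ with $|\Phi|\ge4^b$. Hidden constants depend only on these. For a connected graph $G$ with $n\ge3$, let $R^*$ be the least $R$ such that every edge protocol on $G$ with $T$ rounds and $b$ bits is simulated by a node protocol with $R$ rounds and $B$ bits. Put $\xi=(b\Lambda-B\Delta)_+$.
\begin{enumerate}[leftmargin=*]
\item We have $\xi-O(\log n)\le\log R^*\le O(\xi+\sqrt{\Delta\log\Delta}+\log n)$.
\item If $b\Lambda\le Bn$, then $\log R^*=\xi\pm O(\sqrt{\Delta\log\Delta}+\log n)$.
\item If $B\Delta\ge(1+\varepsilon)b\Lambda$ for some $0<\varepsilon\le1$, then $R^*\le n^{O(1/\varepsilon)}$.
\end{enumerate}
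\end{theorem}

\begin{remark}[Explicit tasks]\label{rem:explicit}
A Boolean formula of polynomial size can be balanced to logarithmic depth \cite{Spira}. The sum and product rules then turn it into a clean program of polynomial length on three bits. By Appendix~\ref{app:every}, such a program runs in polynomially many rounds on every connected graph with $n\ge3$, even when $B=1$. Any task witnessing Part 1 of Theorem~\ref{thm:main} therefore has an output bit of super-polynomial formula size. No such bound is known for a function in $\mathsf{NP}$.
\end{remark}

\section{Depth separation under memory and symmetry constraints}\label{sec:sym}

The simulation above stores different bits at different neighbors of a host. A symmetric protocol cannot do this when those neighbors are indistinguishable. The edges leading to them may still be distinguishable, because they may carry different features. In the extreme case, a node protocol has only two distinct states in the entire graph, while each vertex is incident to many distinct edge states.

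\begin{theorem}\label{thm:clique}
Let $n$ be even, $b\ge1$, $\Phi=\bits^b$ and $K=\bigl\lfloor\frac12\binom{n/2+2^b-1}{n/2}\bigr\rfloor$. There is a task $g$ on $K_n$ such that:
\begin{enumerate}[leftmargin=*]
\item A symmetric edge protocol with two rounds and $b$ bits computes $g$.
\item Every symmetric node protocol computing $g$ has $R>K/(52B\,4^B)$.
\end{enumerate}
In particular, if $b=2\lceil\log n\rceil$ and $B\le\frac18n\log n$, then $R>n^{n/4}/(7n\log n)$. If $b$ and $B$ are any constants, then $R=\Omega(n^{2^b-1})$.
\end{theorem}

\begin{proof}
Let $m=n/2$. There are at least $2K$ multisets of size $m$ over $\Phi$. Choose two disjoint families $\MX_1,\MX_2$ of $K$ such multisets, and index the elements of each multiset by $\ZZ_m$. Divide the vertices into two copies $V_1,V_2$ of $\ZZ_m$. For $(x,y)\in\MX=\MX_1\times\MX_2$, define the input $I_{x,y}$ as follows. An edge $\{i,j\}$ inside $V_1$, possibly a loop, has feature $x_{i+j}$. An edge $\{i,j\}$ inside $V_2$ has feature $y_{i+j}$. All edges between $V_1$ and $V_2$ have feature $0^b$.

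Every vertex of $V_1$ sees the multiset $x$ on its edges into $V_1$, and $m$ zeros on its edges into $V_2$. The corresponding statement holds for $V_2$ and $y$. Thus $\{V_1,V_2\}$ is equitable, and each class has $K$ possible profiles. Lemma~\ref{lem:count}, with $p=D=2$, $\kappa=K$, $|\MX|=K^2$ and any $v_0$, gives a function $F$ that requires the number of rounds stated in Part 2.

We now compute $F$ by a symmetric edge protocol. In round 1, each edge stores its feature. In round 2, an edge $\{u,v\}$ removes $m$ zeros from each of $Q(u)$ and $Q(v)$. If this is possible and leaves one multiset $x\in\MX_1$ and one multiset $y\in\MX_2$, the edge stores $F(x,y)$. Otherwise it stores zero. A vertex outputs $1$ if one of its edges has a nonzero state. On $I_{x,y}$, every vertex outputs $F(x,y)$.

If $b=2\lceil\log n\rceil$, the number of multisets is at least $2^{bm}/m!\ge(2n)^m$, so $K\ge n^{n/2}$. Also, $B\le\frac18n\log n$ implies $4^B\le n^{n/4}$. If $b$ is constant, then $K=\Theta(n^{2^b-1})$.
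\end{proof}

\begin{remark}[Both constraints are needed]
Take $b=2\lceil\log n\rceil$. Without symmetry, Theorem~\ref{thm:sim} solves this task with $3b$ bits and polynomial depth. With symmetry and $nb=O(n\log n)$ bits, two rounds suffice: each vertex stores the multiset of its incident features, and then evaluates the rule of each incident edge. The memory bound in Theorem~\ref{thm:clique} is thus optimal up to a constant factor.
\end{remark}

With $L$ possible features, at most $L$ distinguishable edges can lead from a vertex into one class of an equitable partition. This suggests that symmetry multiplies the exchange rate by $L$, which is what we prove next.

\begin{theorem}[Threshold under symmetry constraints]\label{thm:rate}
Let $L=|\Phi|\ge2$. Hidden constants are absolute.
\begin{enumerate}[leftmargin=*]
\item For all $b\ge1$ and $d\ge5Lb$, there is a graph with $n=\Theta(dL^3b^2)$ vertices and a task computed by a symmetric edge protocol with three rounds and $b$ bits, for which every symmetric node protocol with $B\le2L(b-\log n)$ bits has $R>2^{dL}/(26nB)$.
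\item Let $0<\varepsilon\le1$ and $L'=\min\{L,n\}$. On every graph, every symmetric edge protocol with $T$ rounds and $b$ bits is simulated by a symmetric node protocol with
\[
B=2(1+\varepsilon)L'b+O(L'\log n)\qquad\text{and}\qquad R=(nLb)^{O(T/\varepsilon)}.
\]
\end{enumerate}
\end{theorem}

For fixed $L$, taking $b=\lceil C\log d\rceil$ with a large constant $C$ in Part 1 gives the lower bound stated in the overview.

\paragraph{Lower bound for symmetric node protocols:}
We take $L$ copies of a tree with two hubs, and join them so that the copies of each vertex remain indistinguishable. The $L$ copies of a child then hold only $B$ bits of node state between them, while their edges to a hub hold $Lb$ bits.

\begin{proof}[Proof of Theorem~\ref{thm:rate}, Part 1]
Identify $\Phi$ with $\ZZ_L$ and put $m=Lb$. The base tree has two adjacent \emph{hubs}, each with $d$ \emph{children}. Each child $w$ has $m$ further neighbors $w_1,\dots,w_m$, and $w_i$ has $i$ pendant leaves.

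To obtain $G$, replace every vertex $v$ of the tree by vertices $(v,j)$ for $j\in\ZZ_L$. Replace each edge between a hub $u$ and a child $w$ by all $L^2$ edges $\{(u,j),(w,j')\}$. Replace every other tree edge $\{v,v'\}$ by the matching $\{(v,j),(v',j)\}$, $j\in\ZZ_L$. Then
\[
n=L\bigl(2+d(m+1)(m+2)\bigr)\ge12dL.
\]
Let $a=\lceil\log(2dL+1)\rceil$, so that $a+1\le\log n$. We may assume $b>\log n$, since otherwise no $B\geq1$ satisfies the hypothesis.

\emph{Inputs.}
Give each of the $2dL$ pairs $(w,\phi)$, where $w$ is a child and $\phi\in\ZZ_L$, a distinct nonzero \emph{address} of $a$ bits. Let $\MX=\bits^{2dL(b-a)}$. Cut $x\in\MX$ into one block of $b-a$ bits for each pair, and let $s_{w,\phi}\in\bits^b$ be the address of $(w,\phi)$ followed by its block. Define $I_x$ as follows.
\begin{itemize}[leftmargin=*,itemsep=0pt]
\item The hub--child edge $\{(u,j),(w,j')\}$ has feature $j-j'$.
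\item Every copy of $\{w,w_i\}$ has as its feature the $i$th bit of $s_{w,0}s_{w,1}\cdots s_{w,L-1}$.
\item All other edges have feature $0$.
\end{itemize}

\emph{The edge protocol.}
Fix any $F:\MX\to\bits$. Not counting loops, the copies of a leaf, of $w_i$, of a child and of a hub have degrees $1$, $i+1$, $m+L$ and $dL+1$, respectively. These numbers are all different. An edge learns the degrees of its endpoints from the sizes of the two multisets it receives, so the following rules are symmetric.

In round 1, each copy of $\{w,w_i\}$ stores $i$ and its input bit. This nonzero state needs at most $a+1\le b$ bits. In round 2, a hub--child edge with feature $\phi$ reads these $m$ states at its child endpoint $(w,j')$ and stores $s_{w,\phi}$. In round 3, an edge whose two multisets together contain every address exactly once recovers $x$ and stores $F(x)$. In each round, all other edges store zero. A vertex outputs $1$ if one of its edges has a nonzero state.

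The edges from $(u,j)$ to the copies of a child $w$ carry each feature once, so after round 2 they hold all the strings $s_{w,\phi}$. Hence every copy of the edge between the hubs evaluates $F(x)$, and every copy of a hub outputs it.

\emph{The node protocol.}
The partition into the sets $\{v\}\times\ZZ_L$ is equitable for every $I_x$. It has at most $n$ classes. Every neighborhood meets at most $d+2$ classes, since $d\geq m$. Each class has at most $2^m$ profiles. Take $F$ from Lemma~\ref{lem:count}, with $v_0$ a copy of a hub. Since $B\le2L(b-a-1)\le 2m$, we obtain
\[
\log(26nBR)>2dL(b-a)-B(d+2)-m\ \ge\ 2dL-5m\ \ge\ dL.\qedhere
\]
\end{proof}

\paragraph{Upper bound for symmetric node protocols:}
The vertices first compute an equitable coloring. The state of an edge depends only on its feature and the colors of its endpoints. If no vertex sees more than $D$ colors, an edge update therefore has about $2LDb$ bits of arguments. Some color class sees $D$ colors, and it can use their $DB$ bits to run a clean program.

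There is one difficulty that did not arise in Section~\ref{sec:upper}. The coloring depends on the input, so the program cannot be wired to it in advance, and storing a recursion stack would make the memory grow with $T$. We avoid this by treating the wiring itself as part of the input to the program. The full proof is in Appendix~\ref{app:sym}.

\section{Conclusions and future work}

Extra depth can replace edge embeddings at a polynomial price once the node embeddings are wide enough, and below that width the price can be exponential. When processors have identities, slightly more than twice the edge width is enough. Under permutation equivariance, the required width also grows in proportion to the number of edge features, until it is comparable to the total width of the incident edges.

Two questions about the simulation remain. At $B=2b$ we have shown that subexponential depth suffices, but not that polynomial depth does. Above the threshold, our depth bound is exponential in $T$, and we do not know whether deep edge protocols can be simulated with constant memory and depth polynomial in both $n$ and $T$.

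\appendix

\section{Omitted Proofs from Section~\ref{sec:upper}}\label{app:every}

\begin{proof}[Proof of Theorem~\ref{thm:every}]
\emph{Lower bound.}
Choose an edge $e^*=\{u,v\}$ with $u\ne v$ and $|M(e^*)|=\Lambda$. Apart from $e^*$ and the two loops, $M(e^*)$ contains $\Lambda-3$ edges, each of the form $\{u,w\}$ or $\{v,w\}$ with $w\notin\{u,v\}$. Cut $x\in\bits^{b(\Lambda-3)}$ into one block of $b$ bits for each of these edges. Regard $\bits^{2b}$ as a subset of $\Phi$. Let $I_x$ write the blocks of $\{u,w\}$ and $\{v,w\}$ in the two halves of the feature on the loop at $w$. Everything else is zero.

The loop at $w$ stores the first half of its feature in round 1 and the second half in round 2. The edge $\{u,w\}$, if present, copies the first half in round 2 and keeps it. The edge $\{v,w\}$, if present, copies the second half in round 3. In round 4, the edge $e^*$ evaluates any desired $F(x)$, and keeps it for $u$ to output. Lemma~\ref{lem:count} for singletons, with $D=\Delta$ and $\kappa=4^b$, gives
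\[
R^*>\frac{2^{b\Lambda-B\Delta-5b}}{26nB}.
\]
Together with $R^*\ge1$, this proves $\log R^*\ge\xi-O(\log n)$.

\emph{One program for each output.}
Every update and output of the edge protocol depends on at most $k=b\Lambda$ state bits. Apply Lemma~\ref{lem:program} and \eqref{eq:gate}, and substitute the programs for earlier rounds into those for later rounds. For any $S\ge3$ and $0<\varepsilon\le1$, we obtain for each output a clean program on $S$ bits whose only variables are the indicators $\ind{I(e)=\phi}$. Since $T$ and $|\Phi|$ are constants, its length is
\begin{equation}\label{eq:global}
2^{O\left(((1+\varepsilon)k-S)_+\;+\;\varepsilon^{-1}\log(2k)\right)}.
\end{equation}
Identify its $S$ bits with memory bits. A call takes $O(n)$ rounds, by redirecting a one-round toggle at an endpoint of $e$.

Fix a vertex $h$ with $|N(h)|=\Delta\ge3$. Call an operation \emph{small} if it adds to one memory bit a function of at most $B\Delta-1$ other memory bits. Every permutation of the memory is a product of $O(n^2)$ swaps within a vertex or along an edge. A small operation thus takes $O(n^2)$ rounds: move its target to $h$ and its arguments into $N(h)$, let $h$ perform it, and undo the permutation.

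\emph{Parts 1 and 3.}
Take $S=B\Delta$. Every internal instruction is small, so each program gives a toggle whose length is $O(n^2)$ times \eqref{eq:global}. Run the $n$ toggles in turn, redirected to the first bits of the corresponding vertices. This proves Part 3. For Part 1, choose $\varepsilon=\sqrt{\log(2k)/k}$. The exponent in \eqref{eq:global} is then $O(\xi+\sqrt{\Delta\log\Delta})$.

\emph{Part 2.}
By Part 1 we may assume $\xi>2$. Take $S=k-2>B\Delta$ and the same $\varepsilon$. Now \eqref{eq:global} is $2^{O(\sqrt{\Delta\log\Delta})}$. Since $k\le Bn$, at least two memory bits lie outside the program's $S$ bits.

Consider an internal instruction with function $\psi$, which has $S-1$ arguments. Expand $\psi$ over all values of $s=S-B\Delta\le\xi$ of these arguments. This writes $\psi$ as a sum of $2^s$ products. Each product has $s+1$ factors, and each factor depends on at most $B\Delta-1$ bits.

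Treat the factors as variables. Applying the product rule along a balanced binary tree gives a clean program of length $O(s^2)$ on three bits for each product. Run it on the target of the instruction and the two spare bits. This does not alter the arguments of $\psi$, and every step is a small operation. An internal instruction therefore takes $2^{\xi}n^{O(1)}$ rounds. Multiplying by the program length and by the $n$ outputs proves Part 2.
\end{proof}

\section{Omitted Proofs from Section~\ref{sec:sym}}\label{app:sym}

\begin{proof}[Proof of Theorem~\ref{thm:rate}, Part 2]
The schedule below depends only on $n$, $\Phi$, $\varepsilon$ and the rules of the edge protocol. It uses $n$ only as an upper bound on the size of a component. Components run independently, so we may assume that $G$ is connected. Put $\ell=\lceil\log(n+1)\rceil$.

We repeatedly use \emph{flooding}. If each vertex holds a number of $O(\ell)$ bits, then $n$ rounds of taking neighborhood maxima tell every vertex the overall maximum. Minima are found in the same way. In particular, a set of vertices that agree on a value can announce it to everyone. Flooding is symmetric and uses $O(\ell)$ bits of reusable memory.

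\emph{Step 1: an equitable coloring.}
Each vertex stores a color in $[n]$, initially $1$. Since colors are part of the states, a vertex can read its profile $a(v,c',\phi)$ from the multiset it receives in any round.

For $i=2,\dots,n$, run the following phase. Go through all triples $(c,c',\phi)$. For each one, use flooding to find whether $a(v,c',\phi)$ is constant over the vertices of color $c$, and to find its maximum. At the first triple for which it is not constant, the vertices of color $c$ attaining the maximum change to color $i$. A one-bit flag prevents further changes during the phase.

Each phase either creates a new class or finds the coloring equitable. After the last phase the coloring is equitable, since a partition into $n$ classes is equitable too. This step takes $(nL)^{O(1)}$ rounds. The colors are fixed from now on, and we write $a(c,c',\phi)$ for the profile of color $c$, taking it to be zero if $c$ is unused.

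By induction on $t$, the state of an edge after round $t$ of the edge protocol depends only on the colors $c,c'$ of its endpoints and on its feature $\phi$. Call this state $\sigma_t(c,c',\phi)$, and set it to zero if there is no such edge. The inductive step holds because, at a vertex $v$ of color $c$, the multiset $Q(v)$ after round $t$ consists of $a(c,c',\phi)$ copies of $\sigma_t(c,c',\phi)$ for each $(c',\phi)$.

\emph{Step 2: programs that do not depend on the coloring.}
Let $D$ be the largest number of colors appearing in one neighborhood, and let $J=\min\{LD,n\}\le L'D$. The \emph{list} of a color $c$ consists of the pairs $(c',\phi)$ with $a(c,c',\phi)>0$, in lexicographic order. It has at most $J$ entries.

Define a record $\Rec_t(c)$ with $J$ slots of $\ell+b$ bits. If $(c',\phi)$ is the $j$th entry of the list of $c$, slot $j$ holds $\bigl(a(c,c',\phi),\sigma_t(c,c',\phi)\bigr)$. The remaining slots are zero. This record determines $Q(v)$ after round $t$ for each $v$ of color $c$.

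A \emph{profile bit} is a fixed Boolean function of the profile of a fixed color, and is defined to be zero if that color is unused. Put
\[
k=2J(b+\ell)+\ell,\qquad S=\lceil(1+\varepsilon)k\rceil\ge3.
\]
By induction on $t$, we construct clean programs on $S$ bits for all bits of $\sigma_t$ and $\Rec_t$, with profile bits as their only variables. The programs for $\sigma_0=0$ are empty.

Suppose we have programs for $\sigma_t$. The multiplicity bits of $\Rec_t(c)$ are profile bits. The $i$th state bit in slot $j$ equals
\begin{equation}\label{eq:wire}
\bigoplus_{c'\in[n],\,\phi\in\Phi}\ind{(c',\phi)\text{ is the $j$th entry of the list of }c}\cdot\sigma_t(c,c',\phi)_i .
\end{equation}
Each indicator is a profile bit. The sum and product rules give a program for \eqref{eq:wire}, at the cost of a factor $O(nL)$ in length.

Next, $\sigma_{t+1}(c,c',\phi)$ is a fixed function of three arguments: $\Rec_t(c)$, $\Rec_t(c')$, and the position of $(c',\phi)$ in the list of $c$, taken to be $0$ if it is absent. Indeed, if the position is $0$, the value is zero. Otherwise the position identifies the previous state of the edge, and the records give the two multisets needed by its update rule. The position consists of $\ell$ profile bits, so there are $k$ arguments in total. Lemma~\ref{lem:program} and substitution give programs for $\sigma_{t+1}$, at the cost of a factor $(2k)^{O(1/\varepsilon)}$.

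Finally, the output at vertices of color $c$ is a fixed function of $\Rec_T(c)$. One more application of the lemma gives a clean program $U_{D,c}$ for it, of length $(nLb)^{O(T/\varepsilon)}$. The instruction sequence of $U_{D,c}$ depends on the graph and the input only through $n$ and $D$.

\emph{Step 3: symmetric execution.}
By flooding, all vertices learn $D$ and the least color $h$ whose vertices see $D$ colors. For $j=1,\dots,n$, the vertices of color $h$ announce the $j$th smallest color they see, if there is one. The vertices of that color record $j$.

Divide the $S$ program bits into $D$ blocks of at most $\lceil S/D\rceil$ bits. Every vertex that recorded $j$ stores a copy of block $j$. Each vertex of color $h$ then sees all the blocks, labelled by their indices.

To execute an internal instruction, the vertices of color $h$ evaluate its function and announce the result. To execute a call, the vertices of the relevant color evaluate the profile bit and announce it. All other vertices contribute $0$ to the flood, which handles unused colors. In both cases, every vertex holding the bit to be changed adds the announced value to it. Copies of a block therefore remain equal, and each instruction takes $O(n)$ symmetric rounds.

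The schedule has one stage for each pair $(D',c)\in[n]^2$, long enough to run $U_{D',c}$. If $D'\ne D$, the vertices stay idle. Otherwise they set all blocks to zero, run $U_{D,c}$, and announce its target bit. The vertices of color $c$ save this value in their first state bit, which is reserved for the output. At the end, every output is correct.

The total number of rounds is $(nLb)^{O(T/\varepsilon)}$. Each vertex stores at most one block and $O(\ell)$ further bits. Since $J\le L'D$, its memory is
\[
\lceil S/D\rceil+O(\ell)\le2(1+\varepsilon)L'(b+\ell)+O(\ell)=2(1+\varepsilon)L'b+O(L'\log n).\qedhere
\]
\end{proof}

\end{document}
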